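\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{When Is There a CURE? Reference-Free Denoising of Magnitude MR Images with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The chi-square unbiased risk estimate (CURE) tunes a denoiser for squared-magnitude magnetic resonance images without ground truth, provided that the pixels are independent. We determine when this remains possible after any known linear reconstruction and sum-of-squares coil combination, assuming Gaussian raw noise of known covariance and an unrestricted complex signal. A CURE exists exactly when the image determines every quadratic form in the Jordan algebra generated by its pixels. For one coil and a real noise covariance that links all pixels, this means that the discarded phase can be retrieved. When the condition fails, no method trained on singly acquired magnitude images matches supervised affine filtering uniformly over image ensembles, however large the training set. For two-dimensional images from two or more coils, zero-filled along both axes, it always fails. In that setting we construct two high-SNR ensembles whose noisy images have exactly the same law. Supervised filters remove almost all the noise from each. With twofold zero-filling on a large grid, no reference-free method gains more than about 3\,dB on both.
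\end{abstract}

\section{Introduction}

A magnetic resonance (MR) scanner records complex Fourier samples corrupted by Gaussian noise. These samples are reconstructed linearly, the coil images are combined, and usually only the magnitude is stored. Since noise-free references are rarely available, one would like to tune or train a denoiser from the stored images alone.

Luisier, Blu and Wolfe~\cite{LBW} showed how to do so when the squared magnitudes are independent noncentral chi-square variables. Their chi-square unbiased risk estimate (CURE), a counterpart of Stein's estimate~\cite{Stein}, gives access to the mean-squared error of any sufficiently smooth denoiser. Routine processing violates their model: $k$-space is zero-filled or windowed, coil noise is correlated, and missing lines are interpolated. All of these effects are known to the user, so one might expect a suitably corrected formula to exist.

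Earlier work has mostly followed two routes. The first approximates each pixel by a noncentral chi variable with effective parameters~\cite{Aja1,Aja2}. The second trains networks with pixelwise Rician corrections or likelihoods~\cite{Xie,Jacobs}. Neither determines what can be learned from correlated magnitudes. The theory of self-supervised denoising, surveyed in~\cite{TD}, recognizes an obstruction when the noise covariance is \emph{unknown}~\cite{UNSURE}. Here that covariance is known exactly.

In this article we characterize the linear reconstructions that admit a CURE, and show that its existence decides whether reference-free denoising can succeed. Throughout, the raw noise is Gaussian, each image is acquired once, and the complex signal is unrestricted unless stated otherwise. There are three main results.
\begin{enumerate}
\item A CURE exists if and only if the image determines the quadratic forms in a certain Jordan algebra (Theorem~\ref{th:exist}). For one coil and a real covariance with connected graph, this amounts to phase retrieval.
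\item If a CURE exists, minimizing it over $T$ images matches the best affine filter of bounded norm up to a normalized error $O(T^{-1/2})$. If none exists, then for some norm bound the worst-case gap of \emph{every} method stays above a positive constant independent of $T$ (Theorem~\ref{th:learn}).
\item When the ambiguity left by the magnitudes is continuous, there are ensembles that require different denoisers although their noisy images have \emph{exactly} the same law (Theorems~\ref{th:local} and~\ref{th:twins}). For zero-filled multicoil images in two dimensions, the resulting loss can approach half of the noise power (Theorem~\ref{th:3db}).
\end{enumerate}
We also show that, among full-rank covariances, only the independent chi-square model admits a CURE. For convolution filters on zero-filled images with at least three coils, we give a risk interval that is sharp in the worst case.

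The negative results are worst-case statements. The ensembles of Theorem~\ref{th:3db} have steep phase ramps, and a high signal-to-noise ratio (SNR) that we do not quantify. Theorem~\ref{th:local} and Corollary~\ref{co:full} give other gaps that do not require high SNR. Repeated acquisitions~\cite{N2N} lie outside our model, and constant phase and coil sensitivities restore identifiability under zero-filling (Corollary~\ref{co:phase}).

Several of our tools are borrowed. Jordan algebras were tied to unbiased estimation of variance components by Seely~\cite{Seely}. That quadratic polynomials constant on equidistant fibers form a Jordan algebra appears in the work of Mendes and Radeschi~\cite{MR}. The lower bounds use Le Cam's two-point method~\cite{LeCam}, and the facts on phase and sign retrieval go back to~\cite{Hayes,Fickus}.

Section~\ref{sec:cure} characterizes the existence of a CURE, and Section~\ref{sec:learn} treats arbitrary learning methods. Section~\ref{sec:twins} constructs indistinguishable ensembles. Section~\ref{sec:mri} applies these results to MR reconstructions.

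\section{A CURE for Correlated Magnitude Data}
\label{sec:cure}

\subsection{Observation model}
After whitening, the real and imaginary parts of the raw data form a vector $z\sim\mathcal N(\mu,I_D)$ with unknown $\mu\in\R^D$. The channels of pixel $n$ are $A_nz$, where $A_n\ne0$ is a known matrix. The observed and noise-free squared-magnitude images are
\[
y=q(z),\qquad x=q(\mu),\qquad q_n(z)=z\T Q_nz,\quad Q_n=A_n\T A_n,\quad 1\le n\le N.
\]
The risk of a denoiser $f$ is $\E\|f(y)-x\|^2$. We call $f$ \emph{smooth} if it is $C^2$ and its derivatives of order at most two grow at most polynomially.

Let $J(z)$ be the Jacobian of $q$, whose rows are $2(Q_nz)\T$. Put
\[
c_n=\tr Q_n,\qquad H_{nm}=\tr(Q_nQ_m),\qquad \Gamma=JJ\T,\qquad \Lambda=\Gamma-2H.
\]
Thus $\Gamma_{nm}(z)=4z\T Q_nQ_mz$, and Gaussian moments give
\begin{equation}\label{eq:mom}
\E y=x+c,\qquad \Cov(y)=\Gamma(\mu)+2H=\E\Lambda(z).
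\end{equation}

\begin{lemma}\label{le:stein}
For every smooth scalar function $g(y)$,
\begin{equation}\label{eq:stein}
x_n\E g=\E\Big[(y_n-c_n)g-\sum_m\Lambda_{nm}(z)\,\partial_mg+4\sum_{l,m}z\T Q_lQ_nQ_mz\;\partial^2_{lm}g\Big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $F=g\circ q$. Applying Stein's identity $\mu_i\E F=\E[(z_i-\partial_i)F]$ twice gives
\[
x_n\E F=\E\big[(y_n-c_n)F-2z\T Q_n\nabla F+\tr(Q_n\nabla^2F)\big].
\]
Now substitute $\nabla F=2\sum_m\partial_mg\,Q_mz$ and $\nabla^2F=2\sum_m\partial_mg\,Q_m+4\sum_{l,m}\partial^2_{lm}g\,Q_lzz\T Q_m$.
\end{IEEEproof}

The coefficients in \eqref{eq:stein} involve $z$, which has been discarded. We call a polynomial in $z$ \emph{observable} if it agrees almost everywhere with a measurable function of $q(z)$. Let $\rho$ be the maximal rank of $J$. A point is \emph{regular} if $J$ has rank $\rho$ there.

\begin{lemma}\label{le:gen}
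There is a $\rho$-dimensional submanifold $\mathcal Y\subset\R^N$ such that $U=q^{-1}(\mathcal Y)$ is open with null complement, and $q:U\to\mathcal Y$ is a submersion. A polynomial is observable if and only if it is constant on each fiber of $q|_U$. It is then a smooth function of $q$ on $U$.
\end{lemma}
\begin{IEEEproof}
We use standard dimension theory for semialgebraic sets~\cite{BCR}. The Zariski closure of $q(\R^D)$ is irreducible of dimension $\rho$. Its singular locus has smaller dimension. So does the image of the nonregular points, because $q$ has rank below $\rho$ on each stratum of that set. Let $\mathcal Y$ be what remains after removing the Zariski closures of these two sets. Then $U$ is a nonempty Zariski open set of regular points, which proves the first assertion.

A polynomial that is constant on the fibers of a submersion descends to a smooth function, and so is observable. Conversely, suppose $h=\tilde h\circ q$ almost everywhere, and let $u_0,u_1\in U$ lie in one fiber. Near each $u_i$, choose coordinates in which $q$ is a projection. By Fubini's theorem and continuity, $h$ equals $\tilde h(y)$ on both local fibers for almost every $y\in\mathcal Y$ near $q(u_0)$. Letting $y\to q(u_0)$ gives $h(u_0)=h(u_1)$.
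\end{IEEEproof}

\subsection{Existence of an unbiased risk estimate}
Let $\mathcal A$ be the smallest linear space that contains $Q_1,\dots,Q_N$ and is closed under $A\circ B=AB+BA$. This is the Jordan algebra generated by the $Q_n$.

\begin{theorem}\label{th:exist}
The following statements are equivalent.
\begin{itemize}
\item[(a)] The risk of every smooth denoiser has an estimate, depending only on $y$, that is unbiased for all $\mu$.
\item[(b)] The same holds for every affine denoiser.
\item[(c)] The entries of $\Gamma$ are observable.
\item[(d)] The form $z\T Az$ is observable for every $A\in\mathcal A$.
\end{itemize}
When they hold we say that \emph{a CURE exists}. It is then unique up to null sets, and equals
\begin{equation}\label{eq:cure}
\|f(y)-(y-c)\|^2-\tr\Lambda+2\sum_{n,m}\Lambda_{nm}\partial_mf_n-8\sum_{l,m,n}z\T Q_lQ_nQ_mz\;\partial^2_{lm}f_n .
\end{equation}
\end{theorem}
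\begin{IEEEproof}
Clearly (a) implies (b). Assume (b). Comparing the zero denoiser with the one that outputs $y_m$ at pixel $n$ and zero elsewhere yields an unbiased estimate of $x_n\E y_m$. By \eqref{eq:stein} with $g=y_m$, some function $h$ then satisfies $\E h(y)=\E\Gamma_{nm}(z)$ for all $\mu$. The Gaussian location family is complete, so $\Gamma_{nm}=h\circ q$ almost everywhere. This is (c).

Assume (c), and let $h_i=\tilde h_i\circ q$, $i=1,2$, be observable polynomials. After extending $\tilde h_i$ locally off $\mathcal Y$, we have
\begin{equation}\label{eq:grad}
\nabla h_1\T\nabla h_2=\nabla\tilde h_1(y)\T\,\Gamma\,\nabla\tilde h_2(y).
\end{equation}
The right side is constant on the fibers in $U$, so the left side is observable. For $h_1=z\T Az$ and $h_2=z\T Bz$ with $A,B$ symmetric, it equals $2z\T(A\circ B)z$. This proves (d).

Assume (d). By Lemma~\ref{le:stein} and \eqref{eq:mom}, the quantity \eqref{eq:cure} is unbiased. Its coefficients are observable because
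\[
2(ABC+CBA)=A\circ(B\circ C)+C\circ(B\circ A)-B\circ(A\circ C).
\]
Hence (a) holds. Uniqueness follows from completeness.
\end{IEEEproof}

If the $Q_n$ are mutually orthogonal projections of rank $K$, then $\mathcal A$ is their span, and \eqref{eq:cure} is $N$ times the estimate of~\cite{LBW}.

An \emph{ensemble} is a probability law $G$ for $\mu$ with finite fourth moment. Two ensembles are \emph{twins} if they induce the same law of $y$. When a CURE exists, twins cannot disagree on any measure of denoising quality.

\begin{corollary}\label{co:ident}
If a CURE exists, then twins induce the same joint law of $(x,y)$.
\end{corollary}
\begin{IEEEproof}
Let $\Psi(z)$ be the orthogonal projection of $zz\T$ onto $\mathcal A$. By (d), $y$ and $\Psi(z)$ determine each other almost surely. For positive semidefinite $A\in\mathcal A$,
\[
\E\big[e^{-z\T Az}\mid\mu\big]=\det(I+2A)^{-1/2}e^{-\mu\T A'\mu},\qquad A'=A(I+2A)^{-1}.
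\]
The matrix $A'$ is a polynomial in $A$ without constant term. It ranges over all positive semidefinite elements of $\mathcal A$ of norm below $1/2$. Small positive multiples of $\sum_nQ_n$ are interior to this set in $\mathcal A$. By uniqueness of Laplace transforms, the law of $\Psi(z)$ determines that of $\Psi(\mu)$, and the conditional law of $\Psi(z)$ is a known function of $\Psi(\mu)$. Finally, $x$ is a function of $\Psi(\mu)$.
\end{IEEEproof}

\subsection{Relation to phase retrieval}
At a regular point $v$, let $\Pi(v)$ be the orthogonal projection onto $\ker J(v)$, the tangent space of the fiber. We call the model \emph{flexible} if $\Pi\nabla\Gamma_{nm}\not\equiv0$ for some $n,m$. The noise covariance can then be changed continuously while the magnitudes stay fixed. By Lemma~\ref{le:gen}, a flexible model has no CURE.

Suppose that there are $K$ independent real channels with a common spatial covariance $C$ of rank $M$. The raw data then form a matrix $Z\in\R^{M\times K}$, and $y_n=\|Z\T a_n\|^2$, where the $a_n$ span $\R^M$ and $a_n\T a_m=C_{nm}$. The graph of $C$ joins $n$ to $m$ when $C_{nm}\neq0$.

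\begin{corollary}\label{co:pr}
Assume that the graph of $C$ is connected. A CURE exists if and only if, outside a null set, $y$ determines $Z$ up to right multiplication by an orthogonal matrix. For one coil ($K=2$), this means that $y$ determines the complex image up to a global phase and conjugation. Moreover, with $K'=\min(K,M)$, the model is flexible if
\begin{equation}\label{eq:count}
\rho<K'M-K'(K'-1)/2 .
\end{equation}
\end{corollary}
\begin{IEEEproof}
Put $B_{nm}=(a_na_m\T+a_ma_n\T)\otimes I_K$, so that $Q_n=B_{nn}/2$. Then
\[
Q_n\circ Q_m=C_{nm}B_{nm},\qquad B_{ln}\circ Q_m=C_{nm}B_{lm}+C_{lm}B_{nm}.
\]
Induction along paths in the graph puts every $B_{lm}$ in $\mathcal A$. Hence $\mathcal A$ consists of all $B\otimes I_K$ with $B$ symmetric. Condition (d) therefore says that $ZZ\T$ is observable, which is the first assertion.

If the model is not flexible, then $\Gamma$ is locally a function of $q$ near regular points. By \eqref{eq:grad}, applied locally, so is $ZZ\T$. Thus $\rho$ is at least the generic rank of $Z\mapsto ZZ\T$, which is the right side of \eqref{eq:count}.
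\end{IEEEproof}

\section{CURE-Optimized Denoising and Arbitrary Reference-Free Methods}
\label{sec:learn}

The absence of an unbiased estimate does not by itself rule out other ways to learn. We therefore draw $\mu_1,\dots,\mu_T$ independently from an unknown ensemble $G$, and acquire each image once. A \emph{reference-free method} is any measurable rule, possibly randomized, that maps $y_1,\dots,y_T$ to estimates $\hat x_1,\dots,\hat x_T$. It may use the matrices $Q_n$.

Let $r_B(G)$ be the least average risk of a filter $Wy+b$ with operator norm $\|W\|\le B$. This is the performance of supervised affine filtering. By \eqref{eq:mom}, the noise power is at most a constant times $\nu(G)=(1+\E\|\mu\|^4)^{1/2}$. Define
\[
\mathrm{Reg}_T(B)=\inf_{\hat x}\sup_G\frac1{\nu(G)}\Big(\frac1T\sum_{t=1}^T\E\|\hat x_t-x_t\|^2-r_B(G)\Big).
\]

\subsection{Gaussian ensembles at high SNR}
Let $u$ be regular, and evaluate $J,\Gamma,\Pi$ at $u$. We say that a symmetric matrix $P$ \emph{dominates} $\Gamma$ if the two have the same range and $P-\Gamma$ is positive definite on it. With $^+$ denoting the pseudoinverse, put
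\begin{equation}\label{eq:sigma}
\Sigma=J^+P(J^+)\T+2\Pi .
\end{equation}
Then $J\Sigma J\T=P$. Also $\Sigma\succ I$, because $J^+\Gamma(J^+)\T=I-\Pi$.

Consider the ensemble $\mu=\alpha u+\zeta$ with $\zeta\sim\mathcal N(0,\Sigma-I)$, and write $z=\mu+\xi$. The rescaled images are
\begin{equation}\label{eq:eta}
\eta_x=\frac{x-\alpha^2q(u)}\alpha=J\zeta+\frac{q(\zeta)}\alpha,\qquad
\eta_y=\frac{y-\alpha^2q(u)}\alpha=J(\zeta+\xi)+\frac{q(\zeta+\xi)}\alpha .
\end{equation}
As $\alpha\to\infty$, in law and with all moments,
\begin{equation}\label{eq:lim}
(\eta_x,\ \eta_y-\eta_x)\longrightarrow\mathcal N(0,P-\Gamma)\otimes\mathcal N(0,\Gamma).
\end{equation}
In this limit the posterior mean of $\eta_x$ is $(I-\Gamma P^+)\eta_y$, and its risk is $\tr(\Gamma-\Gamma P^+\Gamma)$.

\subsection{A dichotomy}
\begin{theorem}\label{th:learn}
If a CURE exists, then $\mathrm{Reg}_T(B)\le C_B/\sqrt T$ for all $B$ and $T$, where $C_B$ depends only on $B$ and the $Q_n$. Minimizing CURE achieves this bound. If no CURE exists, then $\inf_T\mathrm{Reg}_T(B)>0$ for some finite $B$.
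\end{theorem}
\begin{IEEEproof}
\emph{(I) Upper bound.} Let $Y$ and $X$ have rows $(y_t-c)\T$ and $x_t\T$. Put $\Xi=Y-X$ and $\hat\Lambda=\sum_t\Lambda(z_t)$; the latter is observable. The outputs $F=YW\T+\one b\T$ with $\|W\|\le B$ form a closed convex set. Let $\hat F$ minimize the summed CURE, which up to a constant is
\[
\|F-Y\|_F^2+2\tr(W\hat\Lambda),
\]
and let $F^*$ minimize $\|F-X\|_F^2$. Write $\Phi=\hat F-F^*=YV\T+\one\beta\T$, where $V$ is the difference of the two filter matrices, so that $\|V\|\le2B$. By convexity and the definition of $\hat F$, the excess loss $\mathcal E=\|\hat F-X\|_F^2-\|F^*-X\|_F^2$ satisfies
\[
\|\Phi\|_F^2\le\mathcal E\le2\langle\Phi,\Xi\rangle-2\tr(V\hat\Lambda).
\]
Let $\Omega$ project onto the column space of $[X\ \one]$, and put $\Phi_0=\Phi-\Xi V\T$. Since $\Omega\Phi_0=\Phi_0$, we have $\|\Phi_0\|_F\le\sqrt{\mathcal E}+2B\|\Omega\Xi\|_F$ and
\[
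\langle\Phi,\Xi\rangle=\langle\Phi_0,\Omega\Xi\rangle+\tr(V\Xi\T\Xi).
\]
Using $2ab\le a^2/2+2b^2$, we obtain
\[
\mathcal E\le(4+8B)\|\Omega\Xi\|_F^2+8B\sqrt N\,\|\Xi\T\Xi-\hat\Lambda\|_F .
\]
Given the $\mu_t$, the rows of $\Xi$ are independent and centered. Since $\sum_t\Omega_{tt}^2\le N+1$, the Cauchy--Schwarz inequality gives
\[
\E\|\Omega\Xi\|_F^2=\E\sum_t\Omega_{tt}\tr\big(\Gamma(\mu_t)+2H\big)=O\big(\nu(G)\sqrt T\big).
\]
By \eqref{eq:mom}, $\Xi\T\Xi-\hat\Lambda$ is a sum of $T$ independent centered matrices with second moments $O(\nu(G)^2)$. Hence $\E\mathcal E=O(\nu(G)\sqrt T)$. The bound follows because $\E\|F^*-X\|_F^2\le Tr_B(G)$.

\emph{(II) Lower bound.} By Theorem~\ref{th:exist} and Lemma~\ref{le:gen}, there are $u_0,u_1\in U$ with $q(u_0)=q(u_1)$ and $\Delta=\Gamma_0-\Gamma_1\ne0$. Here a subscript $i$ denotes evaluation at $u_i$. Both $\Gamma_i$ have as range the tangent space $\mathcal T$ of $\mathcal Y$ at $q(u_0)$, so $P=\Gamma_0+\Gamma_1$ dominates both. Let $G_0,G_1$ be the corresponding Gaussian ensembles, and put
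\[
W_i=I-\Gamma_iP^+,\qquad r_i=\tr(\Gamma_i-\Gamma_iP^+\Gamma_i),\qquad B=\max_i\|W_i\|.
\]
By \eqref{eq:lim}, $r_B(G_i)\le\alpha^2(r_i+o(1))$.

Fix $T$, choose $i$ uniformly at random, and let $\alpha\to\infty$. Let $\pi$ be the orthogonal projection onto $\mathcal T$. Near $q(u_0)$, the manifold $\mathcal Y$ is a graph over $\mathcal T$. With probability tending to one, $y$ is therefore a function of $\pi\eta_y$ that does not depend on $i$.

For fixed $\zeta$, the map $\xi\mapsto(\pi\eta_y,\Pi_i\xi)$ converges to an affine bijection in $C^1$ on compact sets. By change of variables and dominated convergence, the law of $(\zeta,\pi\eta_y)$ converges in total variation to that of $(\zeta,J_i(\zeta+\xi))$. The same is true of $T$ independent copies. In addition, $\eta_x-J_i\zeta\to0$ in probability.

In the limit problem, the $T$ observations are independent $\mathcal N(0,P)$ vectors whatever the value of $i$. The posterior mean of each target is $\frac12(W_0+W_1)$ applied to its observation. The Bayes risk per image is thus
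\begin{equation}\label{eq:bayes}
\tfrac12(r_0+r_1)+\tfrac14\tr(\Delta P^+\Delta).
\end{equation}
For the bounded, uniformly continuous loss $\min(\|\cdot\|^2,\tau)$, the convergence above carries the limiting Bayes lower bound over to the rescaled original problem, uniformly over methods. As $\tau\to\infty$, that lower bound increases to \eqref{eq:bayes}. Indeed, for each posterior law the minimizers stay bounded, so monotone convergence applies. Since $\nu(G_i)/\alpha^2\to\|u_i\|^2$, we conclude that
\[
\mathrm{Reg}_T(B)\ge\frac{\tr(\Delta P^+\Delta)}{4\max_i\|u_i\|^2}>0\qquad\text{for every }T.
\]
\end{IEEEproof}

\section{Exactly Indistinguishable Image Ensembles}
\label{sec:twins}

The ensembles just used depend on $T$, and their data laws are only close. For flexible models we now make the laws equal, so that even infinitely many images cannot help. The first step is to measure what such twins cost.

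\begin{lemma}\label{le:two}
Let $G_0,G_1$ be twins, and let $t(x)$ and $h(y)$ be square-integrable vectors. For estimating $t(x)$, let $\mathcal R_i(f)$ be the average risk under $G_i$, and let $\mathcal R_i^*$ be its minimum over $f$. Every denoiser satisfies
\begin{equation}\label{eq:two}
\tfrac12\sum_{i=0}^1\big(\mathcal R_i(f)-\mathcal R_i^*\big)\ge\tfrac14\Big(2(\E_0-\E_1)[t\T h]-\E\|h\|^2\Big).
\end{equation}
This includes denoisers trained on any number of further independent magnitude images from the same ensemble. For $t=x$ and any matrix $V$, the right side may be taken to be
\begin{equation}\label{eq:two2}
\tfrac14\big(2\tr(V\Delta)-\tr(V\Cov(y)V\T)\big),\qquad\Delta=(\E_0-\E_1)\Gamma(z).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Work in $L^2$ of the common law of $y$, and put $m_i=\E_i[t\mid y]$. The left side of \eqref{eq:two} is $\frac12\sum_i\|f-m_i\|^2$. This is at least $\frac14\|m_0-m_1\|^2$, and hence at least $\frac14(2\langle m_0-m_1,h\rangle-\|h\|^2)$. A training set has the same law under both ensembles, so we may condition on it.

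By \eqref{eq:mom} and \eqref{eq:stein}, $(\E_0-\E_1)x=0$ and $(\E_0-\E_1)[xy\T]=-\Delta$. Taking $h=-V(y-\E y)$ gives \eqref{eq:two2}.
\end{IEEEproof}

Both constructions below move the density of the \emph{noisy} raw data along the fibers of $q$. If $V$ is a polynomial vector field with $JV\equiv0$, and $p$ is a Schwartz function, then integration by parts gives
\begin{equation}\label{eq:null}
\int h(q(z))\operatorname{div}(Vp)(z)\,dz=0\qquad\text{for all }h\in C_c^\infty(\R^N).
\end{equation}
The perturbation $\operatorname{div}(Vp)$ is therefore invisible in $y$. The difficulty is to realize it as a change of ensemble, that is, as a convolution with the standard Gaussian density $\varphi$.

Polynomial fields of this kind are plentiful. If $\lambda_1,\dots,\lambda_\rho$ are the nonzero eigenvalues of $J\T J$ and $\kappa=\prod_j\lambda_j$, then
\[
\kappa\Pi=\prod_{j=1}^\rho(\lambda_jI-J\T J).
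\]
The elementary symmetric functions of the $\lambda_j$ are, up to sign, coefficients of the characteristic polynomial. Hence $\kappa$ and $\kappa\Pi$ extend to polynomials on $\R^D$, with $\kappa>0$ at regular points and $J\kappa\Pi\equiv0$.

\subsection{Twins near any image}
\begin{theorem}\label{th:local}
Suppose that the model is flexible. Every nonempty open set $\mathcal O\subset\R^D$ supports twins for which the left side of \eqref{eq:two}, with $t=x$, is bounded below by a positive constant independent of $f$.
\end{theorem}
\begin{IEEEproof}
Choose $n,m$ with $V=\kappa\Pi\nabla\Gamma_{nm}\not\equiv0$. Let $p=\psi*\varphi$, where $\psi\in C_c^\infty(\mathcal O)$ is a probability density. We have
\[
z_i(\psi*\varphi)=(\mu_i\psi-\partial_i\psi)*\varphi,\qquad\partial_i(\psi*\varphi)=(\partial_i\psi)*\varphi .
\]
Repeated use of these identities gives $\operatorname{div}(Vp)=e*\varphi$ for some $e\in C_c^\infty(\mathcal O)$, and $\int e=0$. Moreover,
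\[
\int\Gamma_{nm}\,(e*\varphi)=-\int\kappa\,\|\Pi\nabla\Gamma_{nm}\|^2p<0 .
\]
By \eqref{eq:null}, the normalized positive and negative parts of $e$ are twins, and they have $\Delta\ne0$. Taking the matrix in \eqref{eq:two2} to be a small positive multiple of $\Delta$ completes the proof.
\end{IEEEproof}

\subsection{Twins with prescribed noise covariances}
The gap in Theorem~\ref{th:local} may be very small. To obtain a large one, we transport a Gaussian ensemble along a whole path in a fiber.

\begin{theorem}\label{th:twins}
Let $u_s$, $0\le s\le1$, be a smooth path of regular points on which $q$ is constant. Suppose that $P$ dominates $\Gamma_s=\Gamma(u_s)$ for every $s$. For each $\alpha\ge1$ there are twins $G_0,G_1$ with the following properties as $\alpha\to\infty$. Under $G_i$, the convergence \eqref{eq:lim} holds with $\Gamma=\Gamma_i$, in law and with all moments, and $z/\alpha\to u_i$ in mean square.
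\end{theorem}
\begin{IEEEproof}
Define $\Sigma_s$ by \eqref{eq:sigma}. It is smooth in $s$ because $J_s$ has constant rank. Let $g_s$ be the density of $\mathcal N(\alpha u_s,\Sigma_s-I)$, and let $p_s=g_s*\varphi$. A dot denotes $d/ds$, and we omit the subscript $s$ where possible.

\emph{(I) A polynomial field.} Define the matrix $A^0$ by $A^0w=(\partial_w\Pi)(u)\,\dot u$. Differentiate $J(v)\Pi(v)\dot u=0$ at $v=u$ in the direction $w$. Since $\Pi\dot u=\dot u$ and $J(w)\dot u=J(\dot u)w$, we find $JA^0=-\dot J$. Consequently $R=\dot\Sigma-A^0\Sigma-\Sigma(A^0)\T$ satisfies
\[
JRJ\T=\frac d{ds}(J\Sigma J\T)=0 .
\]
Thus $(I-\Pi)R(I-\Pi)=0$, that is, $R=\Pi R+R\Pi-\Pi R\Pi$. Put $A^1=\Pi R(I-\Pi/2)\Sigma^{-1}$ and $A=A^0+A^1$. Then
\begin{equation}\label{eq:lyap}
A\Sigma+\Sigma A\T=\dot\Sigma .
\end{equation}
Let $\ell_s$ be the first-order Taylor polynomial at $u$ of $v\mapsto(\dot u+A^1(v-u))/\kappa(v)$, and set $V_s=\kappa\Pi\ell_s$. This polynomial field satisfies $JV_s\equiv0$. Its value at $u$ is $\dot u$, and its derivative there is $A^0+\Pi A^1=A$.

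\emph{(II) Transport.} Write $w=z-\alpha u_s$. By \eqref{eq:lyap}, the Gaussian densities $p_s$ solve the continuity equation
\[
\partial_sp_s=-\operatorname{div}\big((\alpha\dot u+Aw)p_s\big).
\]
Taylor expansion shows that $\alpha V_s(z/\alpha)$ differs from $\alpha\dot u+Aw$ by $\alpha^{-1}$ times a polynomial in $w$. Its degree and coefficients are bounded uniformly in $s$ and $\alpha\ge1$. Therefore
\begin{equation}\label{eq:transport}
-\int_0^1\operatorname{div}\big(\alpha V_s(z/\alpha)p_s\big)\,ds=p_1-p_0+\frac1\alpha\int_0^1h_s(z-\alpha u_s)\,p_s\,ds,
\end{equation}
where the polynomials $h_s$ are uniformly bounded in the same sense. Since $J(z)=\alpha J(z/\alpha)$, identity \eqref{eq:null} applies to the left side.

\emph{(III) Deconvolution.} A polynomial times a nondegenerate Gaussian density is a finite linear combination of derivatives of that density. Derivatives commute with convolution, and $\Sigma_s-I$ is uniformly positive definite. The last term of \eqref{eq:transport} is thus $e*\varphi$, where
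\[
e(\mu)=\frac1\alpha\int_0^1\tilde h_s(\mu-\alpha u_s)\,g_s(\mu)\,ds
\]
and the polynomials $\tilde h_s$ are again uniformly bounded. Integrating \eqref{eq:transport} gives $\int e=0$. Let $e_\pm$ be the positive and negative parts of $e$, with common mass $\varepsilon=O(1/\alpha)$. Define the ensembles by their densities
\[
G_0=\frac{g_0+e_-}{1+\varepsilon},\qquad G_1=\frac{g_1+e_+}{1+\varepsilon}.
\]
Then $(1+\varepsilon)(G_1-G_0)*\varphi$ equals \eqref{eq:transport}, so $G_0$ and $G_1$ are twins.

Finally, $q(u_s)$ is constant, so \eqref{eq:eta} holds around every $\alpha u_s$ with the same centering. The parts $e_\pm$ therefore contribute only $O(1/\alpha)$ to each moment of $(\eta_x,\eta_y,z/\alpha)$. The limits under $G_i$ are thus those under $g_i$.
\end{IEEEproof}

\section{Application to Magnitude MR Image Denoising}
\label{sec:mri}

\subsection{Reconstructions with full-rank noise}
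The first application covers positive $k$-space windows and correlated coils.

\begin{corollary}\label{co:full}
Let $y_n=\|v_n\|^2$ with $v_n\in\R^K$ and $K\ge2$. Suppose that the noise in $(v_1,\dots,v_N)$ has a positive definite covariance with blocks $C_{nm}$.
\begin{itemize}
\item[(a)] A CURE exists if and only if $C_{nm}=0$ for $n\ne m$ and every $C_{nn}$ is a multiple of the identity. In all other cases the model is flexible.
\item[(b)] Consider one coil whose real and imaginary noise parts are independent, each with covariance $C$ of unit diagonal. Put $\lambda=\|C\|$. For every $\alpha>0$ there are twins with $\E x_n=\alpha^2+2(\lambda-1)$ for which the left side of \eqref{eq:two}, with $t=x$, is at least
\[
\frac{\alpha^4}{\lambda(\alpha^2+\lambda)}\sum_{n\ne m}C_{nm}^2 .
\]
\end{itemize}
\end{corollary}
\begin{IEEEproof}
(a) We have $\Gamma_{nm}=4v_n\T C_{nm}v_m$, and the regular fibers are connected products of spheres. These functions are all constant on such fibers precisely under the stated conditions.

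(b) Take the noise-free complex image $\alpha e^{\mathrm i\phi_n}+\zeta_n$, where $\zeta$ has independent real and imaginary parts with law $\mathcal N(0,\lambda I-C)$. Let $\phi=0$ under $G_0$. Under $G_1$, let the $\phi_n$ be uniform, and independent of each other and of $\zeta$. The sum of $\zeta$ and the noise is white and circular. Hence, under both ensembles, the $y_n/\lambda$ are independent $\chi^2_2(\alpha^2/\lambda)$ variables. We obtain $\Cov(y)=4\lambda(\alpha^2+\lambda)I$ and $\Delta=4\alpha^2(C-I)$. Now use $V=\Delta\Cov(y)^{-1}$ in \eqref{eq:two2}.
\end{IEEEproof}

For a fixed summable stationary correlation, (b) gives a loss per pixel that does not vanish as the image grows, at fixed SNR.

\subsection{Zero-filled Cartesian reconstructions}
Suppose that each of $L$ coils acquires an $m_1\times m_2$ block of $k$-space, with white noise that is independent across coils. The block is zero-filled to size $n_1\times n_2$, where $2\le m_j<n_j$. Put $M=m_1m_2$, $N=n_1n_2$ and $K=2L$. On the pixel grid, let $e_k(t)=\exp\big(2\pi\mathrm i\sum_jk_jt_j/n_j\big)$.

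A fixed phase ramp does not affect magnitudes, so we may center the acquired frequencies:
\[
S=\prod_{j=1}^2\Big\{-\frac{m_j-1}2,\dots,\frac{m_j-1}2\Big\}.
\]
The coil images $v_1,\dots,v_L$, noisy or not, lie in the span of $\{e_l:l\in S\}$, and $y=\sum_a|v_a|^2$. We normalize so that each real channel has covariance
\[
C_{tt'}=\frac1M\sum_{l\in S}e_l(t-t').
\]
This real matrix is a multiple of the orthogonal projection onto that span. Its graph is connected, since neighbors along axis $j$ have correlation $\sin(\pi m_j/n_j)/(m_j\sin(\pi/n_j))\neq0$. In this model,
\begin{equation}\label{eq:gamma}
\Gamma_{tt'}=4C_{tt'}\sum_a\operatorname{Re}\big(\overline{v_a(t)}\,v_a(t')\big).
\end{equation}

With one coil, a little zero-filling destroys CURE, and enough zero-filling restores it.

\begin{corollary}\label{co:one}
Let $L=1$. If $N\le2M-2$, the model is flexible and no CURE exists. If $n_j\ge2m_j-1$ for $j=1,2$, a CURE exists.
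\end{corollary}
\begin{IEEEproof}
The first assertion follows from \eqref{eq:count} and $\rho\le N$.

For the second we use the argument of Hayes~\cite{Hayes}. The $k$-space samples are the coefficients of a polynomial $a$ of bidegree $(m_1-1,m_2-1)$. Since $y$ is not aliased, it determines $aa^\#$, where $a^\#$ is the conjugate reflection of $a$. Products of nonconstant factors of bidegrees $(b_1,b_2)$ and $(b_1',b_2')$ have codimension at least $b_1b_2'+b_2b_1'>0$. Almost every $a$ is therefore irreducible. Unique factorization determines it up to a unimodular constant and the exchange with $a^\#$, and Corollary~\ref{co:pr} applies.
\end{IEEEproof}

For the remaining single-coil sizes, Corollary~\ref{co:pr} reduces the existence of a CURE to a Fourier uniqueness question of the kind studied in~\cite{Miao,BE}. We do not treat that question here. With several coils, no amount of zero-filling helps.

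\begin{theorem}\label{th:3db}
Let $L\ge2$. The model is flexible, so no CURE exists. Put
\[
\theta=\prod_{j=1}^2\frac{\min(m_j-1,\ n_j-m_j)}{m_j}.
\]
For every $\epsilon>0$ there are twins $G_0,G_1$ with the following properties, where risks are expressed as fractions of the risk of the unprocessed image.
\begin{itemize}
\item[(a)] For each ensemble, some convolution filter with an offset has risk at most $\epsilon$.
\item[(b)] Every denoiser has risk at least $\theta/2-\epsilon$ on one of the two ensembles, even if it is trained on arbitrarily many magnitude images from that ensemble.
\item[(c)] A single convolution filter with an offset has risk at most $\theta/2+\epsilon$ on both.
\end{itemize}
The same statements hold for estimating the magnitude $\sqrt x$ from $\sqrt y$.
\end{theorem}
\begin{IEEEproof}
Suppose that coil $a$ carries the plane wave $\sqrt{p_a}\,e_{k_a}$, with $k_a\in S$ and $\sum_ap_a=1$. The squared magnitude is then identically one. By \eqref{eq:gamma}, $\Gamma$ is circulant, with eigenvalues
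\begin{equation}\label{eq:spec}
\frac{4N}M\sum_ap_a\gamma_{k_a}(\omega),\qquad\gamma_k=\tfrac12\big(1_{S-k}+1_{k-S}\big),
\end{equation}
where frequencies are taken modulo $(n_1,n_2)$. In particular, $\tr\Gamma=4N$.

Let $I_j=\{0,\dots,m_j-1\}$. Choose the corners $k,k'$ of $S$ for which $S-k=I_1\times I_2$ and $S-k'=I_1\times(-I_2)$. The supports of $\gamma_k$ and $\gamma_{k'}$ together cover $S-S$. Every squared-magnitude image has its spectrum in $S-S$. Hence a plane-wave configuration is regular whenever both corners carry positive power.

Give two coils these carriers, with powers $1-p$ and $p$, and give the other coils no signal. As $p$ runs from a small $\delta>0$ to $1-\delta$, we obtain a regular path in one fiber. Along it, $\Gamma$ is dominated by the circulant matrix $P$ with eigenvalues
\[
(1+\delta)\frac{4N}M\max(\gamma_k,\gamma_{k'}).
\]
Furthermore,
\[
\gamma_k-\gamma_{k'}=\tfrac12\big(1_{I_1}-1_{-I_1}\big)\otimes\big(1_{I_2}-1_{-I_2}\big).
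\]
Since $|I_j\setminus(-I_j)|=\min(m_j-1,n_j-m_j)$, the two spectra differ at exactly $4\theta M$ frequencies. At each of these, one spectrum equals $1/2$ and the other vanishes. Thus $\Gamma$ varies along the path, and the model is flexible.

Let $\Gamma_0,\Gamma_1$ be the values at the endpoints, and put $\Delta=\Gamma_0-\Gamma_1$. At every frequency, each of $\gamma_k$ and $\gamma_{k'}$ is either zero or equal to their maximum. Therefore, as $\delta\to0$,
\begin{equation}\label{eq:limits}
\tr(\Gamma_i-\Gamma_iP^+\Gamma_i)\to0,\qquad
\tfrac14\tr(\Delta P^+\Delta)\to\tfrac14\cdot\frac{4N}M\cdot4\theta M\cdot\tfrac12=2\theta N .
\end{equation}

Take the twins of Theorem~\ref{th:twins}, and let $\alpha\to\infty$ with $\delta$ fixed. In units of $\alpha^2$, the unprocessed risk tends to $4N$. The filter $W_i=I-\Gamma_iP^+$, applied to $\eta_y$, has as limiting risk the first trace in \eqref{eq:limits}. Lemma~\ref{le:two}, with $t=\eta_x$ and $h=-\Delta P^+\eta_y$, bounds the mean of the two risks of any denoiser below by $\frac14\tr(\Delta P^+\Delta)+o(1)$. The limiting risk of $\frac12(W_0+W_1)$ is the sum of the two quantities in \eqref{eq:limits}. Choosing $\delta$ small and then $\alpha$ large proves (a)--(c).

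For magnitudes, we have pixelwise
\[
2(\sqrt y-\alpha)=\frac{2\alpha}{\sqrt y+\alpha}\,\eta_y .
\]
The factor is at most $2$ and tends to $1$ in probability. The same holds for $x$. These variables therefore have the same limiting moments as $\eta_y$ and $\eta_x$, and the argument applies unchanged.
\end{IEEEproof}

The two ensembles exchange the roles of signal and noise: textures of one diagonal orientation are signal in the first and noise in the second. For a $256\times256$ acquisition displayed at $512\times512$, the limit $\theta/2$ corresponds to a gain of about $3.04$\,dB, whereas the supervised gain is arbitrarily large.

\subsection{A sharp substitute for CURE}
Although the risk cannot be identified, it can be bracketed. Let $f(y)=W(y-c)+b$, where $W$ is a real symmetric circular convolution with transfer function $\widehat W$. Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum over $k\in S$ of
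\[
\lambda(k)=\frac1M\sum_{l\in S}\widehat W(l-k),
\]
and define
\[
\mathrm{CURE}_\pm=\|f(y)-(y-c)\|^2+4(2\lambda_\pm-1)\one\T y-2\tr\big((2W-I)H\big).
\]

\begin{theorem}\label{th:int}
In the zero-filled model, for every $\mu$, the risk of $f$ lies between $\E\,\mathrm{CURE}_-$ and $\E\,\mathrm{CURE}_+$. If $L\ge3$, then for every $\epsilon>0$ there are twins whose risks lie within $\epsilon\,\E\one\T y$ of the lower and upper endpoints, respectively.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:mom}, the risk equals $\E\|f(y)-(y-c)\|^2+\E\tr((2W-I)\Lambda)$. By \eqref{eq:gamma}, $\tr\Gamma=4\,\one\T y$ and $\tr(W\Gamma)=4\sum_av_a^*(W\odot C)v_a$, where $\odot$ is the entrywise product. The orthogonal vectors $e_k$, $k\in S$, are eigenvectors of $W\odot C$ with eigenvalues $\lambda(k)$. Hence $\tr(W\Gamma)$ lies between $4\lambda_-\one\T y$ and $4\lambda_+\one\T y$, which proves the bounds.

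Let $k_\pm$ attain $\lambda_\pm$. Give two coils the corner carriers used above, each with power $\delta$, and give a third coil the carrier $k_-$ with power $1-2\delta$. Smoothly transfer all the power of the third coil to the first two. Switch its carrier to $k_+$ while its amplitude is zero, and then transfer the power back. By \eqref{eq:spec}, this is a regular path in one fiber. Along it, $\Gamma$ is dominated by a large multiple of the projection onto the frequencies $S-S$.

Apply Theorem~\ref{th:twins}. Since $z/\alpha\to u_i$ in mean square, each risk is within
\[
\big(16\delta(\lambda_+-\lambda_-)+o(1)\big)\,\E\one\T y
\]
of its endpoint. It remains to take $\delta$ small and $\alpha$ large.
\end{IEEEproof}

\subsection{The role of the phase}
The last result shows that spatial variation of the phase or of the coil sensitivities is essential to these examples.

\begin{corollary}\label{co:phase}
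In the zero-filled model, consider ensembles whose noise-free coil images have the form $s_ag$, with complex constants $s_a$ and one real image $g$. Twins of this form induce the same joint law of $(x,y)$.
\end{corollary}
\begin{IEEEproof}
Given the noise-free images, an orthogonal change of the $K$ real channels moves all the signal into the first channel. Thus $y=y'+y''$, where $y'$ follows the model with $K=1$. The term $y''$ is independent of $(x,y')$ and has a known law. Dividing Laplace transforms shows that the law of $y$ determines that of $y'$.

For $K=1$ we argue as in~\cite{Fickus}. A diagonal sign matrix that preserves the range of $C$ commutes with $C$, which is a multiple of the projection onto that range. Since the graph of $C$ is connected, this sign matrix is $\pm I$. Outside finitely many proper subspaces, $y'$ therefore determines the real image up to a global sign. Corollaries~\ref{co:pr} and~\ref{co:ident} then determine the law of $(x,y')$, and hence that of $(x,y)$.
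\end{IEEEproof}

\section{Conclusion}
We have characterized the linear MR reconstructions whose squared magnitudes admit an unbiased risk estimate, for known Gaussian raw noise and unrestricted signals. The same condition decides whether any method trained on singly acquired magnitude images can uniformly match supervised affine filtering. In this sense CURE is not one option among many: where it does not exist, no other reference-free method can supply its guarantee.

With full-rank noise, the condition singles out independent chi-square pixels. It can also hold for correlated data, when the magnitudes allow the phase to be retrieved. It never holds for two-dimensional multicoil images zero-filled along both axes, where ensembles with identical data can disagree on what is signal and what is noise. Guarantees for denoising such images must therefore rest on further information, such as the complex data, a repeated acquisition, or an assumption on the phase and sensitivities.

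\end{document}
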